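# How many values does continuous Reinforcement Learning need? Sharp exponents for reward-independent Markov decision schemes with nondegenerate rank-two dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesh-based reinforcement learning replaces a deterministic continuous-time control problem by a finite Markov Decision Process. We ask how many states this process needs in order to give the value function within $\varepsilon$ for every 1-Lipschitz reinforcement. The state space is a compact $n$-dimensional manifold without boundary, the control set is finite, and the discount rate exceeds the Lipschitz constant of the dynamics. The process must be first-order consistent and independent of the reinforcement; its mesh and transitions are otherwise arbitrary. The classical error estimate calls for $\varepsilon^{-2n}$ states.

For Lipschitz dynamics whose velocities span a plane in a nondegenerate way, such as two everywhere independent controls, we prove that the worst-case exponent is exactly $(4n-2)/3$. When these dynamics are also smooth, equiregular and bracket-generating, we determine the exponent of each individual system.

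We then give a direct learning algorithm for unknown Lipschitz dynamics on the torus. With $m\le n$ controls, it stores $O(\varepsilon^{-4n/3-m/6})$ values. It reaches an error $O(\varepsilon)$ if each value is updated infinitely often.

## 1 INTRODUCTION

This paper studies the number of values that a discretized Reinforcement Learning (RL) method has to estimate when state and time are continuous. Munos (1996) discretized the Hamilton-Jacobi-Bellman equation with linear simplexes, obtained a finite Markov Decision Process (MDP), and proved the convergence of a direct learning rule. The obstacle he pointed to in his conclusion was the size of the table, and he suggested multi-resolution meshes or other elements as remedies. We ask how much can be gained by the best choice of mesh and elements, as long as the result is a consistent MDP that serves for all reinforcements.

For Lipschitz data, the classical error estimate of a monotone scheme of mesh size $\delta$ is $O(\sqrt\delta)$ (Crandall and Lions (1984), Capuzzo Dolcetta and Ishii (1984)). An accuracy $\varepsilon$ then calls for $\varepsilon^{-2n}$ nodes. A semi-Lagrangian scheme (see Falcone and Ferretti (2014)) with time step $\varepsilon$ and mesh size $\varepsilon^{3/2}$ has less numerical diffusion and lowers the exponent to $3n/2$. We regard this last bound as known. The first-order estimates of de Frutos and Novo (2026) need an additional regularity condition on the controls.

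Adaptive grids have been developed by Grüne (1997), Munos and Moore (2002), and Golpashin, Clark and Conway (2026). Lower bounds exist for discrete-time stochastic control (Chow and Tsitsiklis (1989)) and for finite abstractions of discrete-time systems (Delimpaltadakis and Gleizer (2025)). They do not address the error accumulated by a chain whose time step tends to zero.

Our setting is a compact state space without boundary, a finite control set and a sufficiently large discount rate. For nondegenerate dynamics of rank two, we construct schemes with $O(\varepsilon^{-(4n-2)/3})$ nodes. We prove that, in the worst case, no consistent reinforcement-independent scheme has a smaller exponent, on any mesh. This is our main result. Under regularity hypotheses on the Lie brackets, the same proofs give the exponent of each smooth system of this kind. In higher rank they give bounds that do not match.

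Several ingredients come from earlier work. Numerical diffusion is treated as a martingale, as in Kushner and Dupuis (1992), Delarue and Lagoutière (2011) and Averboukh (2016). Grids adapted to non-commuting fields appear in Bicchi, Marigo and Piccoli (2002) and Achdou and Capuzzo Dolcetta (2008). From Munos (1996) we take two ideas: switching the control on the faces of the mesh, and transferring an observed displacement to a nearby node. To our knowledge, the overlapping patches of section 4 and the lower bound are new.

*Section 2* defines the control problem and the class of schemes.

*Section 3* states the bounds on the number of values.

*Section 4* constructs the schemes and proves the upper bounds.

*Section 5* gives the direct learning algorithm and proves its error bound. The lower bounds are proven in appendix A.

## 2 THE CONTROL PROBLEM AND ITS DISCRETIZATIONS

### 2.1 THE CONTINUOUS PROBLEM

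The state space $X$ is a smooth compact connected submanifold of $\mathbb R^p$, without boundary, of dimension $n\ge2$. The basic example is the flat torus $\mathbb R^n/\mathbb Z^n$, isometrically embedded. The control set $U$ is finite, and the dynamics is
$$\dot x(t)=f_{u(t)}(x(t)),$$
where the $f_u$ are tangent vector fields. For $\gamma\in(0,1)$, let
$$J(x;u(\cdot))=\int_0^\infty\gamma^t\,r(x(t),u(t))\,dt,\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$
Let $\mathcal R$ be the set of reinforcements $r$ that are bounded by 1 and 1-Lipschitz in $x$.

**Hyp. 1** *The fields $f_u$ are $L$-Lipschitz for the norm of $\mathbb R^p$, and $\ln(1/\gamma)>L$.*

By Gronwall's lemma, $V$ is then Lipschitz, uniformly in $r\in\mathcal R$. Constants denoted by $C$ may depend on $X$, $f$ and $\gamma$, but never on $\varepsilon$ or $r$. We always take $\varepsilon$ small enough.

### 2.2 MARKOV DECISION SCHEMES

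A *scheme* $\Sigma$ is a finite set of nodes $\xi$ with positions $x(\xi)\in X$. Several nodes may share a position, so a node may carry memory. Each node has a finite nonempty set of actions. An action $a$ consists of a control $u_a$, a duration $\tau_a>0$ and a probability $p_a$ on the nodes. Given $r$, the values of the scheme solve
$$V^\Sigma(\xi)=\max_a\Big[\tau_a\,r(x(\xi),u_a)+\gamma^{\tau_a}\sum_{\xi'}p_a(\xi')V^\Sigma(\xi')\Big].\tag{1}$$
The *defect* of an action is
$$b_a=\sum_{\xi'}p_a(\xi')x(\xi')-x(\xi)-\tau_af_{u_a}(x(\xi)).$$
A policy generates positions $x_k$, controls $u_k$, durations $\tau_k$, defects $b_k$ and times $T_k=\sum_{i<k}\tau_i$. They satisfy
$$x_{k+1}=x_k+\tau_kf_{u_k}(x_k)+b_k+(M_{k+1}-M_k),\tag{2}$$
where $M$ is a martingale with $M_0=0$.

**Definition.** A scheme is *$\varepsilon$-accurate* if it has the following two properties.

- *Consistency.* Every action satisfies $\tau_a\le\varepsilon$ and $\sum_{\xi'}p_a(\xi')|x(\xi')-x(\xi)|^2\le\varepsilon\tau_a$. For every policy and initial node, $E\sum_k\gamma^{T_k}|b_k|\le\varepsilon$.
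- *Precision.* Every point of $X$ is within $\varepsilon$ of a node, and $|V^\Sigma(\xi)-V(x(\xi))|\le\varepsilon$ for all $\xi$ and all $r\in\mathcal R$.

Let $N(\varepsilon)$ be the least number of nodes of an $\varepsilon$-accurate scheme.

The first property is the usual first-order local consistency, with the condition on the drift required only on average. The simplicial scheme of Munos (1996) has zero defect and satisfies it when $\delta\le\varepsilon/C$. Thus $O(\varepsilon^{-n})$ nodes are enough for consistency alone. What we measure is the additional cost of precision.

## 3 THE NUMBER OF VALUES

### 3.1 LIPSCHITZ DYNAMICS

**Hyp. 2 (Nondegenerate rank two)** *At each $x$, the vectors $f_u(x)$ are nonzero and span a plane. Any two of the fields are collinear either everywhere or nowhere.*

This holds for two everywhere independent controls. It also holds for a single-input system $f_u=g_0+ug_1$, with $g_0,g_1$ everywhere independent and any finite $U\subset\mathbb R$ having at least two elements.

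**Theorem 1 (Lipschitz dynamics)** *Suppose that Hyp. 1 holds.*

*(a) If the $f_u(x)$ span a space of dimension at most $m\le n$ at every $x$, then $N(\varepsilon)\le C\varepsilon^{-4n/3-m/6}$.*

*(b) If Hyp. 2 holds, then*
$$\boxed{N(\varepsilon)\le C\,\varepsilon^{-(4n-2)/3}}$$

*(c) For each $n\ge2$ there are two everywhere independent Lipschitz fields on the $n$-torus such that, for every $\gamma$ allowed by Hyp. 1,*
$$N(\varepsilon)\ge\varepsilon^{-(4n-2)/3+o(1)}.$$

The schemes of (a) and (b) have $|U|$ actions per node and at most $2^n$ successors per action. The lower bound restricts neither number.

The exponent comes from the following balance. In a patch of size $h$, the velocities are within $O(h)$ of a fixed plane. A grid of spacing $\delta$ across this plane creates a variance $\delta h$ per unit time. Passing to the grid of the next patch creates a variance $\delta^2$, once in each time $h$. Both rates equal $\varepsilon^2$ when $h=\varepsilon^{2/3}$ and $\delta=\varepsilon^{4/3}$. Along the plane a spacing $\varepsilon$ suffices, because the durations can be chosen so that the chain lands on the grid. This gives $2+\frac43(n-2)$.

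### 3.2 SMOOTH DYNAMICS

Let $\Delta_j(x)$ be the span at $x$ of the Lie brackets of the $f_u$ of length at most $j$.

**Hyp. 3** *The fields are $\mathcal C^\infty$, each dimension $n_j=\dim\Delta_j(x)$ is independent of $x$, and $n_s=n$ for some $s$, taken minimal.*

Put $m=n_1$ and
$$\kappa=n+\sum_{j=2}^s\frac{n_j-n_{j-1}}{2j-1}.\tag{3}$$

**Theorem 2 (Smooth dynamics)** *Under Hyp. 1 and Hyp. 3,*
$$\varepsilon^{-\kappa+o(1)}\le N(\varepsilon)\le C\varepsilon^{-\kappa-m/2}.$$
*If Hyp. 2 also holds, then $N(\varepsilon)\le C\varepsilon^{-\kappa}$, so the exponent is exactly $\kappa$.*

*Remark:* The Dubins car $f_u=(\cos\phi,\sin\phi,u)$ on the 3-torus has exponent $10/3$, where the classical estimate gives 6. With one trailer, the dimensions $n_j$ are $(2,3,4)$ and the exponent is $68/15$ instead of 8. In rank two we always have $n_j<2^{j+1}$, hence $\kappa=n+O(n/\log n)$.

We prove the two theorems together. In the *Lipschitz case* we set $s=2$, $n_1=m$ and $n_2=n$, so that (3) reads $\kappa=(4n-m)/3$. In the *smooth case* we may assume $s\ge2$. Indeed, for $s=1$ the upper bounds follow from Theorem 1, and the lower bound follows from the density of the nodes.

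## 4 STUDY OF A SCHEME WITH OVERLAPPING PATCHES

### 4.1 LOCAL COORDINATES

To each $c\in X$ we attach a chart $z_c=(z_c^1,\dots,z_c^s)$ centered at $c$. The block $z_c^j$ has dimension $n_j-n_{j-1}$, with $n_0=0$. The charts are defined on balls of fixed radius, and they and their inverses are uniformly bounded in $\mathcal C^2$. The differential at $c$ maps $\Delta_j(c)$ onto the space of the first $j$ blocks.

In the Lipschitz case, $\Delta_1(c)$ is an $m$-dimensional tangent subspace containing the $f_u(c)$, and $\Delta_2(c)=T_cX$. The chart is the orthogonal projection on $T_cX$, written in an adapted orthonormal basis.

In the smooth case, let $w_i=j$ for $n_{j-1}<i\le n_j$, and let $D_\ell z=(\ell^{w_i}z_i)_i$. Choose locally a frame of brackets $Y_i$ of lengths $w_i$, and let $z_c$ be the inverse of $z\mapsto\exp(\sum z_iY_i)(c)$. Finitely many frames suffice. Call a path *horizontal* if its velocity is $\sum\alpha_uf_u$ with $\sum|\alpha_u|\le1$. We use two standard facts, both uniform in $c$ (Bellaïche (1996); Jean (2014), chapter 2).

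**(P1)** For small $\ell$, the set reached from $c$ by horizontal paths in time $\ell$ lies, in the chart $z_c$, between $D_{\ell/C}[-1,1]^n$ and $D_{C\ell}[-1,1]^n$.

**(P2)** In the coordinates $D_\ell^{-1}z_c$, the fields $\ell f_u$ converge as $\ell\to0$, with all derivatives on compact sets, to polynomial fields $\hat f_u^c$. The $i$-th component of $\hat f^c_u$ is homogeneous of weighted degree $w_i-1$. These fields are bracket-generating and, for a fixed frame, continuous in $c$.

For $2\le j\le s$, put
$$h_j=\varepsilon^{2/(2j-1)},\qquad\delta_j=h_j^{\,j}=\varepsilon^{1+1/(2j-1)}.$$
Then
$$\delta_jh_j^{j-1}=\varepsilon^2,\qquad\delta_j^2=\varepsilon^2h_j,\qquad\varepsilon h_j^{2-j}=h_j^{3/2},\qquad h_j^{j-1}\ge\varepsilon.\tag{4}$$
Let $d_2$ be the geodesic distance on $X$. For $j\ge3$, let $d_j(x,x')$ be the infimum of the durations of paths from $x$ to $x'$ with velocity $\sum\alpha_uf_u+h_j^{j-2}e$, where $\sum|\alpha_u|\le1$ and $e$ is tangent with $|e|\le1$. Thus
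$$|x-x'|/C\le d_j(x,x')\le Ch_j^{2-j}|x-x'|.\tag{5}$$
A trajectory of duration $t$ covers a $d_j$-distance at most $Ct$. By (4) and (5), a displacement $O(\varepsilon)$ has $d_j$-length $o(h_j)$.

**Lemma 1** *If $d_j(x,c)\le3h_j$, then $|Dz_c^j(x)f_u(x)|\le Ch_j^{j-1}$. Moreover there is a finite set $\mathcal C_j$ of centers such that, for $d_j$, every point is within $h_j$ of some center and within $4h_j$ of at most $C$ centers.*

*Proof:* For $j=2$, the function $Dz_c^2f_u$ is Lipschitz and vanishes at $c$. For $j\ge3$, Gronwall's lemma puts $x$ within $Ch_j^{j-1}$ of the end of a horizontal path from $c$ of duration $O(h_j)$. The bound holds at that point by (P1) and (P2), and at $x$ by the Lipschitz property.

Take for $\mathcal C_j$ a maximal $h_j$-separated set. For $j\ge3$, the same comparison and (P1) show that a $d_j$-ball of radius $Kh_j$ has volume of order $\prod_ih_j^{\min(w_i,j-1)}$, for each fixed $K>0$. This also holds for $j=2$. The balls of radius $h_j/2$ around the centers are disjoint, and comparing volumes bounds the overlap. ∎

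### 4.2 THE BASIC SCHEME

A *label* is a tuple of centers $(c_2,\dots,c_s)$. Its *patch* is the set of $x$ with $d_j(x,c_j)\le3h_j$ for all $j$. Its coordinates are
$$\Psi=(z^1_{c_2},\,z^2_{c_2},\,z^3_{c_3},\dots,z^s_{c_s}).$$
In the Lipschitz case $\Psi=z_{c_2}$. In the smooth case the centers are within $o(1)$ of any point $x$ of the patch. Relative to the flag $(\Delta_j(x))$, the matrix $D\Psi(x)$ is therefore within $o(1)$ of a bounded block triangular matrix with uniformly invertible diagonal blocks. In both cases $\Psi$ is uniformly bi-Lipschitz on a ball of fixed radius around $x$.

Consider the rectangular lattice with spacing $\delta_j$ in block $j$, where $\delta_1=\varepsilon^{3/2}$. A *node* is a label together with a point $x$ of its patch such that $\Psi(x)$ is in the lattice. A transition has three stages.

1. **Move.** A control $u$ and a duration $\tau\in[\varepsilon,C\varepsilon]$ lead to a point $\tilde x\in X$ with
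$$|\tilde x-x-\tau f_u(x)|\le C\varepsilon^2.\tag{6}$$
2. **Relabel.** Keep $c_j$ if $d_j(\tilde x,c_j)<2h_j$. If $d_j(\tilde x,c_j)>2h_j$, replace it by a center within $h_j$ of $\tilde x$. In case of equality, either choice is allowed.
3. **Round.** In the coordinates of the new label, round each coordinate of $\tilde x$ to one of the two adjacent lattice values, independently and without bias.

Rounding moves the point by $O(\varepsilon)$, so the result is a node. In the basic scheme there is one action for each $u$, the duration is $\varepsilon$, and $\tilde x$ is given by the flow of $f_u$.

Every point is within $C\varepsilon$ of a node. By Lemma 1, a ball of radius $\varepsilon$ meets a bounded number of patches. Each of them has at most $C\prod_j(\varepsilon/\delta_j)^{n_j-n_{j-1}}$ nodes in that ball. The total number of nodes is thus at most
$$C\prod_{j=1}^s\delta_j^{-(n_j-n_{j-1})}=C\varepsilon^{-\kappa}(\varepsilon/\delta_1)^m.\tag{7}$$
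For the basic scheme this is $C\varepsilon^{-\kappa-m/2}$.

### 4.3 THE SCHEME OF RANK TWO

Under Hyp. 2, we modify the first block so that $\delta_1=\varepsilon$ suffices.

In each class of collinear fields choose one field $g$. Mollify it into a tangent field $g^\varepsilon$ with
$$|g^\varepsilon-g|\le C\varepsilon,\qquad|Dg^\varepsilon|\le C,\qquad|D^2g^\varepsilon|\le C/\varepsilon.$$
A field of the class has the form $f_u=\alpha_ug$, with $\alpha_u$ Lipschitz and nonvanishing. Put $f_u^\varepsilon=\alpha_ug^\varepsilon$.

Fix a small constant $h_1$, put $d_1=d_2$, and let $\mathcal C_1$ be a finite $h_1$-net. Near $c\in\mathcal C_1$, identify $X$ with $T_cX$ by orthogonal projection. Let $H$ be the hyperplane orthogonal to $g(c)$, and let $e$ be a unit vector of $H\cap\Delta_1(c)$. For $u$ in the class of $g$, define $y_u(x)$ as the inner product of $e$ with the point where the local $g^\varepsilon$-orbit of $x$ meets $H$.

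The function $y_u$ is constant along $f_u^\varepsilon$. On the ball of radius $4h_1$, the variational equations of the flow give
$$Dy_u=e+O(h_1),\qquad|D^2y_u|\le C/\varepsilon.$$
By compactness, the angles between non-collinear fields are bounded below. Hence, for $h_1$ small and $f_u,f_{u'}$ not collinear, $|Dy_{u'}f_u^\varepsilon|\ge1/C$, and $(Dy_u,Dy_{u'})$ is uniformly invertible on $\Delta_1$.

A label now also contains a center $c_1\in\mathcal C_1$ and an ordered pair $(u,u')$ of non-collinear controls. The rules for patches and relabeling extend to $j=1$. The first block of $\Psi$ becomes $(y_u,y_{u'})$, with spacing $\delta_1=\varepsilon$. The differential of this block is within $O(h_1)$ of a constant, so $\Psi$ remains uniformly bi-Lipschitz near its patch. The second derivatives of its inverse are $O(1/\varepsilon)$.

At such a node the applied control is $u$, and an action is the choice of the *next* control $u^+$.

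- If $u^+$ is not collinear with $u$, follow $f_u^\varepsilon$ until the first time $\tau\ge\varepsilon$ at which $y_{u^+}\in\varepsilon\mathbb Z$. The new pair is $(u^+,u)$.
- Otherwise, follow $f_u^\varepsilon$ until the first time $\tau\ge\varepsilon$ at which $y_{u'}\in\varepsilon\mathbb Z$. The new pair is $(u^+,u')$.

In both cases $\tau\le C\varepsilon$ and (6) holds. We then relabel and round as before. The first block is already on the lattice unless $c_1$ changes. By (7), there are at most $C\varepsilon^{-\kappa}$ nodes.

### 4.4 THE ERROR

Consider any scheme whose transitions are of the form given in section 4.2 or 4.3, and any policy, possibly depending on the past. Let $v_k$ be the conditional mean square of the rounding vector at step $k$, in the coordinates $\Psi$. Taylor's formula for $\Psi^{-1}$ and (6) give
$$E_k|M_{k+1}-M_k|^2\le Cv_k,\qquad|b_k|\le C(\varepsilon\tau_k+v_k/\varepsilon).\tag{8}$$
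Put $u(t)=u_k$ on $[T_k,T_{k+1})$. Let $x(\cdot)$ be the true trajectory with this control that starts from $x_{k_0}$ at time $T_{k_0}$. From (2), (8) and the discrete Gronwall lemma,
$$|x_k-x(T_k)|\le Ce^{L(T_k-T_{k_0})}\Big[\max_{k_0\le i\le k}|M_i-M_{k_0}|+\sum_{k_0\le i<k}(\varepsilon\tau_i+v_i/\varepsilon)\Big].\tag{9}$$

**Lemma 2** *For every policy, $v(t):=E\sum_{T_k\le t}v_k\le C\varepsilon^2(1+t)$.*

*Proof:* Unbiased rounding of a number at distance $a$ from a lattice of spacing $\delta$ has variance at most $a\delta$. If $j\ge2$ and $c_j$ is kept, block $j$ starts on the lattice and moves by at most $C\tau_kh_j^{j-1}$, by Lemma 1 and (6). By (4), its variance is at most $C\varepsilon^2\tau_k$. If $c_j$ changes, its variance is at most $C\delta_j^2=C\varepsilon^2h_j$.

The first block contributes at most $C\varepsilon^3$ in the basic scheme. In the scheme of rank two it contributes at most $C\varepsilon^2$, and only when $c_1$ changes. If $K_j(t)$ is the expected number of changes of $c_j$ at steps with $T_k\le t$, we obtain
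$$v(t)\le C\varepsilon^2\Big(1+t+\sum_jh_jK_j(t)\Big).\tag{10}$$

Suppose that two consecutive changes of $c_j$ occur at steps $k_0-1$ and $k$. Then $d_j(x_{k_0},x_k)\ge h_j/2$. By (5) and (9), at least one of the following holds:
$$T_k-T_{k_0}\ge\frac{h_j}{C},\qquad\max_{k_0\le i\le k}|M_i-M_{k_0}|\ge\frac{h_j^{j-1}}{C},\qquad\sum_{k_0\le i<k}v_i\ge\frac{\varepsilon h_j^{j-1}}{C}.$$
The changes occur at stopping times. By Doob's inequality, the expected sum of the squared maxima over the successive intervals is at most $Cv(t)$. Since $h_j^{j-1}\ge\varepsilon$,
$$K_j(t)\le C\Big(\frac{1+t}{h_j}+\frac{v(t)}{\varepsilon h_j^{j-1}}\Big).$$
Substituting in (10) gives
$$v(t)\le C\varepsilon^2(1+t)+C\Big(\sum_j\varepsilon h_j^{2-j}\Big)v(t).$$
The last coefficient tends to 0 by (4). Also $v(t)$ is finite, because $\tau_k\ge\varepsilon$. The lemma follows. ∎

**Lemma 3** *Suppose that such a scheme allows any control to be chosen, either at each step or one step in advance. Then it is $C\varepsilon$-accurate.*

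*Proof:* Each step has length $O(\varepsilon)$ and duration in $[\varepsilon,C\varepsilon]$. Together with (8) and Lemma 2, this gives consistency.

By (9) with $k_0=0$, Lemma 2 and Doob's inequality, the expected distance at time $t$ between the chain and the true trajectory is at most $C\varepsilon(1+t)e^{Lt}$. By Hyp. 1, every policy therefore satisfies
$$\Big|E\sum_k\gamma^{T_k}\tau_kr(x_k,u_k)-E\,J(x_0;u(\cdot))\Big|\le C\varepsilon.\tag{11}$$
Hence $V^\Sigma\le V+C\varepsilon$.

Conversely, fix a control $u^*(\cdot)$ with trajectory $x^*$ from $x_0$. Define the deficits
$$Z_u(t)=\int_0^t\big(1_{u^*(t')=u}-1_{u(t')=u}\big)dt'.$$
They sum to zero, so the policy can always choose a control whose current deficit is nonnegative. A deficit decreases only while its control is applied. Therefore $Z_u\ge-C\varepsilon$ for all $u$, and so $|Z_u|\le C\varepsilon$.

An integration by parts gives $|\sum_u\int_0^tf_u(x^*)\,dZ_u|\le C\varepsilon(1+t)$. By Gronwall's lemma, $|x(t)-x^*(t)|\le C\varepsilon(1+t)e^{Lt}$. The same integration by parts, applied to $\gamma^tr(x^*(t),u)$, now gives $|J(x_0;u)-J(x_0;u^*)|\le C\varepsilon$. With (11), we get $V^\Sigma\ge V-C\varepsilon$. ∎

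Replacing $\varepsilon$ by $\varepsilon/C$, Lemma 3 and (7) prove all the upper bounds of Theorems 1 and 2.

## 5 A DIRECT LEARNING ALGORITHM

### 5.1 PRESENTATION

In the Lipschitz case, the basic scheme needs little knowledge of the dynamics to place its nodes: one measured velocity per control and per patch is enough. Its transitions can then be replaced by observed displacements.

In this section $X$ is the flat torus, with its flat distance and its translations. Let $m=\min(|U|,n)$ and $h=\varepsilon^{2/3}$. An *observation* $(x,u,y,r(x,u))$ records that the control $u$, held for a time $\varepsilon$, leads from $x$ to $y$.

### 5.2 THE ALGORITHM

**Orientation.** For each center $c\in\mathcal C_2$ and each $u$, take one observation starting within $h$ of $c$. Let $E_c$ be an $m$-dimensional subspace containing the observed displacements $y-x$. On the ball of radius $3h$ around $c$, lay a rectangular grid with spacing $\varepsilon^{3/2}$ along $E_c$ and $\varepsilon^{4/3}$ across $E_c$.

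For each grid point $\xi$, store values $Q(c,\xi,u)$, initialized arbitrarily. Let $W(c,\cdot)$ be the multilinear interpolation of $\max_uQ(c,\cdot,u)$.

**Update.** After an observation $(x,u,y,r(x,u))$, any node $(c,\xi)$ with $|\xi-x|\le\varepsilon$ may be updated. Put $\tilde x=\xi+y-x$. Let $c'=c$ if $|\tilde x-c|\le2h$, and otherwise let $c'$ be a center nearest to $\tilde x$. Set
$$Q(c,\xi,u)\leftarrow\varepsilon\,r(x,u)+\gamma^\varepsilon\,W(c',\tilde x).\tag{12}$$
After $k$ updates, the estimate $V_k(x)$ is $W(c,x)$ for a center $c$ nearest to $x$.

As in Munos (1996), exploration is assumed.

**Hyp. 4** *The observations needed for the orientation are available, and every value $Q(c,\xi,u)$ is updated infinitely often.*

**Theorem 3 (Error of the algorithm)** *On the torus, under Hyp. 1 and Hyp. 4, the algorithm stores at most $C\varepsilon^{-4n/3-m/6}$ values. For every $r\in\mathcal R$ and all large enough $k$,*
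$$\sup_{x\in X}|V_k(x)-V(x)|\le C\varepsilon.$$

*Proof:* On the patch of $c$, every $f_u$ is within $Ch$ of $E_c$. So Lemma 1 holds for the flat coordinates adapted to $E_c$, and the count is (7). Each point $\tilde x$ used in (12) satisfies (6) at $\xi$, and multilinear interpolation is the expectation under unbiased rounding. Thus each update uses a transition of section 4.2, with a reinforcement within $\varepsilon$ of $r(\xi,u)$.

The $Q$-values stay bounded. Let $Q^+$ and $Q^-$ be their upper and lower limits. For each entry, take a sequence of its updates along which it tends to $Q^+$. Extract a subsequence along which $x$ converges and $c'$ is constant. The limiting transition is again of the form of section 4.2. If $p^+$ is its probability and $r^+$ the limiting reinforcement, then
$$Q^+(c,\xi,u)\le\varepsilon r^++\gamma^\varepsilon\sum_{\xi'}p^+(\xi')\max_{u'}Q^+(c',\xi',u').$$
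These transitions define an MDP, of which $Q^+$ is a subsolution. By monotonicity and contraction, $\max_uQ^+$ is at most the value of this MDP. Changing the reinforcements by $\varepsilon$ changes that value by $O(\varepsilon)$. So Lemma 3 gives $\max_uQ^+\le V+C\varepsilon$.

In the same way, $Q^-$ is a supersolution of another such MDP, and $\max_uQ^-\ge V-C\varepsilon$. There are finitely many entries and $V$ is Lipschitz, which concludes the proof. ∎

*Remark 1:* Theorem 3 needs no nondegeneracy. With two controls its exponent is $(4n+1)/3$. This exceeds by 1, in every dimension, the worst-case lower bound for schemes built with full knowledge of $f$.

*Remark 2:* The only information kept about the dynamics, apart from the $Q$-values, consists of $O(\varepsilon^{-2n/3})$ subspaces. No transition probabilities are stored.

## 6 CONCLUSION

For nondegenerate Lipschitz dynamics of rank two, under Hyp. 1, a suitable choice of elements lowers the exponent of the number of values from the classical $2n$ to $(4n-2)/3$. No consistent MDP that is independent of the reinforcement has a better worst-case exponent. Under Hyp. 3 as well, the exponent of each system is given by (3).

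Several questions remain open. In rank three or more, our upper and lower bounds differ. We do not know whether a direct algorithm attains the optimal exponent in rank two. Exit times and stochastic dynamics are not treated. Finally, the lower bounds do not cover non-monotone methods, or meshes built for one given reinforcement.

## A APPENDIX: THE LOWER BOUNDS

The idea is to reward the chain for following a random curve. An accurate scheme must then follow it with a transverse noise of order $\varepsilon\sqrt\ell$ over a time $\ell$. The curve is random at many scales, while the nodes were fixed before it was drawn. This forces the nodes to be dense at each of these scales, and multiplying the densities gives the bound.

Section A.1 defines the curve and the reinforcement. Section A.2 studies the optimal chain. Section A.3 shows that the curve avoids thin sets, and section A.4 counts the nodes.

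### A.1 SOME DEFINITIONS

#### A.1.1 The two cases

The *smooth case* is that of Theorem 2, with $s\ge2$. Note that $m\ge2$.

Theorem 1(c) for $n=2$ follows from the density of the nodes. For $n\ge3$ we use the following *example*. Let $D=n-2$, let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{n-1}$, and let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$. The function
$$g(t)=e_0+\sum_{k\ge1}k^{-2}\,2^{-k}\Lambda(2^kt)\,e_{1+(k\bmod D)}$$
is periodic and Lipschitz. On the torus, put
$$f_1(x)=(1/3,\;g(x_1)),\qquad f_2(x)=(1/3,\;0).$$
These fields are everywhere independent. Here $m=s=2$ and $n_2=n$, so $\kappa=(4n-2)/3$.

Fix a large integer $J$. Constants may now depend on $J$, and $o(1)$ refers to $\varepsilon\to0$, uniformly over $\varepsilon$-accurate schemes. Let $\beta$ be the largest power of 2 such that $\lambda:=\beta^{-3J}\ge\varepsilon\log(1/\varepsilon)$. Thus $\lambda$ is of order $\varepsilon\log(1/\varepsilon)$. Put
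$$\ell_i=\beta^{-2(i+1)}\quad(0\le i\le J-2),\qquad\eta=\log^{-2n}(1/\varepsilon),\qquad q=2^n.$$

#### A.1.2 The random curve

Fix $c_0\in X$, with $c_0=0$ in the example. Fix a set $A$ of $m$ controls whose velocities at $c_0$ are independent. Let $\theta$ be an affine function on $\mathbb R^p$ with $\theta(c_0)=0$ and $D\theta\,f_u(c_0)=1$ for $u\in A$. On a small ball $B_0$ around $c_0$, these fields are uniformly independent and $D\theta\,f_u\in[\frac12,2]$.

The *target* is the solution of
$$\dot x^*=\sum_{u\in A}\alpha_u(t)f_u(x^*),\qquad x^*(0)=c_0,\qquad\alpha(t)=\alpha^0+\sum_{i=0}^{J-2}\omega^i(t).$$
Each $\omega^i$ is constant on the intervals $[k\ell_i,(k+1)\ell_i)$, and all its values are drawn independently, independently of the other levels.

- In the smooth case, $\alpha^0=(1,\dots,1)$ and each value is uniform in $[0,1/J]^m$.
- In the example, $\alpha^0=(1,2)$ and each value is $(\omega,-\omega)$ with $\omega$ uniform in $[0,1/J]$.

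In both cases $\alpha_u\in[1,2]$. We stop the target at a fixed time $t_*>0$, small enough that it stays in the ball concentric with $B_0$ of half its radius.

The function $\theta(x^*(t))$ increases with speed in $[1,4m]$. For $x\in\mathbb R^p$, let $\sigma(x)\in[0,t_*]$ be the time at which $\theta(x^*(\cdot))$ is closest to $\theta(x)$. Put $w(x)=x-x^*(\sigma(x))$. The maps $\sigma$ and $w$ are Lipschitz, uniformly over targets, and $w$ vanishes on the target.

#### A.1.3 The reinforcement

Choose a small $\varrho'$ such that $B(c_0,2\varrho')\subset B_0$ and every target ends outside this ball. We claim that there is $\varrho\in(0,\varrho'/2)$ such that, from any point outside $B(c_0,\varrho')$, some trajectory avoids $B(c_0,\varrho)$ forever.

Let $\phi>0$ be the angle between the velocities at $c_0$ of two controls of $A$. From a point at distance $\varrho'/2$ from $c_0$, one of the two corresponding half-lines stays at distance at least $\frac{\varrho'}2\sin\frac\phi2$ from $c_0$. The trajectory with that control stays within $O(\varrho'^2)$ of the half-line until it leaves $B(c_0,\varrho')$. Use this control each time the distance falls to $\varrho'/2$. This proves the claim with $\varrho=\frac{\varrho'}4\sin\frac\phi2$.

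Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to 1 on $B(c_0,\varrho/2)$ and to 0 outside $B(c_0,\varrho)$. For a large constant $C_0$, the reinforcement
$$r(x,u)=-C_0^{-1}\chi(x)\big(|w(x)|+1_{u\notin A}\big)$$
belongs to $\mathcal R$. By switching rapidly among the controls of $A$, a trajectory can follow the target, up to a change of time, at arbitrarily small cost. It can then avoid $B(c_0,\varrho)$. Hence $V(c_0)=0$.

Let $\Sigma$ be an $\varepsilon$-accurate scheme with $N$ nodes. Start at a node within $\varepsilon$ of $c_0$. Use the first optimal policy for $r$ in a fixed list of the deterministic stationary policies. Since $V$ is Lipschitz and the scheme is precise,
$$E\sum_k\gamma^{T_k}\tau_k\,\chi(x_k)\big(|w(x_k)|+1_{u_k\notin A}\big)\le C\varepsilon.\tag{13}$$

### A.2 THE OPTIMAL CHAIN FOLLOWS THE TARGET

Let $\Gamma\subset\mathbb R^p$ be the set of points within $\lambda^{4/3}$ of one of the $m$-dimensional discs
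$$\{x(\xi)+v:\ v\in\Delta_1(x(\xi)),\ |v|\le C_1\lambda\},\qquad\xi\in\Sigma,$$
where $C_1$ is a large constant. This set does not depend on the target.

**Lemma 4** *There is a constant $t_2>0$ such that, for each target, the optimal chain defines random vectors $\bar e(t)$, $0\le t\le t_2$, with the following properties.*

*(i) Outside a set of times of expected measure $o(1)$, we have $|\bar e(t)|\le\lambda$ and $x^*(t)+\bar e(t)\in\Gamma$.*

*(ii) For any fixed times $t^1<\dots<t^K$, with probability $1-o(1)$,*
$$|\bar e(t^1)|^2+\sum_{k<K}|\bar e(t^{k+1})-\bar e(t^k)|^2\le\lambda^2.$$

*Both estimates are uniform in the target, and (ii) is uniform in the times and their number.*

*Proof:* The target is fixed throughout this proof.

*Sampling the chain.* Define $k(t)$ by $T_{k(t)}\le t<T_{k(t)+1}$. This is a bounded stopping time, because the duration of a step is determined by its initial node. Fix $t_1>0$ with $t_1\sup|f|\le\varrho/8$, and put $B=\sum_{k<k(t_1)}|b_k|$. Consistency and Doob's inequality give
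$$EB\le C\varepsilon,\qquad E\max_{k\le k(t_1)}|M_k|^2\le C\varepsilon.\tag{14}$$
By (2), the chain stays in $B(c_0,\varrho/2)$ until time $t_1$ with probability $1-O(\varepsilon)$. So (13) gives
$$E\int_0^{t_1}\big(|w(x_{k(t)})|+1_{u_{k(t)}\notin A}\big)dt\le C\varepsilon.\tag{15}$$

Remove the defects by setting $\hat x_k=x_k-\sum_{i<k}b_i$. For integers $0\le\nu\le t_1/\varepsilon-1$, put
$$X_\nu=\hat x_{k(\nu\varepsilon)},\qquad\sigma_\nu=\sigma(X_\nu),\qquad W_\nu=x_{k(\nu\varepsilon)}-x^*(\sigma_\nu).$$
Let $O_\nu$ be the maximum of $|\hat x_k-X_\nu|$ for $k(\nu\varepsilon)\le k\le k((\nu+1)\varepsilon)$. Let $B_\nu$ be the sum of the $|b_k|$ over the steps between these two indices. These steps last at most $2\varepsilon$ in total. Hence, conditionally on the past at $k(\nu\varepsilon)$,
$$E_\nu O_\nu^2\le C\varepsilon^2.\tag{16}$$
For $t\in[\nu\varepsilon,(\nu+1)\varepsilon]$ we have $|W_\nu|\le|w(x_{k(t)})|+CO_\nu+CB$. By (14), (15) and (16),
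$$\sum_\nu E|W_\nu|\le C.\tag{17}$$
We can therefore fix an index $I\ge t_1/(2\varepsilon)$ in this range with $E|W_I|\le C\varepsilon$.

We have $|\sigma_{\nu+1}-\sigma_\nu|\le C\min(1,O_\nu)$ and $|W_{\nu+1}|\le|W_\nu|+CO_\nu+B_\nu$. With (14), (16) and (17), this gives
$$E\sum_{\nu<I}|\sigma_{\nu+1}-\sigma_\nu|\big(|\sigma_{\nu+1}-\sigma_\nu|+|W_{\nu+1}|\big)\le C\varepsilon.\tag{18}$$

*The transverse offset.* Let $P_\nu$ be the orthogonal projection of $\mathbb R^p$ on $\Delta_1(x^*(\sigma_\nu))^\perp$, and put $e_\nu=P_\nu W_\nu$. Then
$$e_{\nu+1}-e_\nu=P_\nu\big(x_{k((\nu+1)\varepsilon)}-x_{k(\nu\varepsilon)}\big)-P_\nu\big(x^*(\sigma_{\nu+1})-x^*(\sigma_\nu)\big)+(P_{\nu+1}-P_\nu)W_{\nu+1}.$$
For every control $u$ and every $x\in X$, we have $|P_\nu f_u(x)|\le L|x-x^*(\sigma_\nu)|$. The second term is therefore $O(|\sigma_{\nu+1}-\sigma_\nu|^2)$. The third is $O(|\sigma_{\nu+1}-\sigma_\nu||W_{\nu+1}|)$. By (2), the first is a martingale increment plus a term bounded by
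$$B_\nu+C\varepsilon\big(|W_\nu|+O_\nu+B_\nu\big).$$
By (14) and (16)–(18), we can write $e_\nu=e_0+\tilde M_\nu+F_\nu$, where $\tilde M$ is a martingale, $\tilde M_0=F_0=0$, and $E\sum_{\nu<I}|F_{\nu+1}-F_\nu|\le C\varepsilon$. Since $|e_0|\le C\varepsilon$ and $E|e_I|\le C\varepsilon$,
$$E|\tilde M_I|\le C\varepsilon.\tag{19}$$

*Proof of (i).* In $B_0$, the drift of $\theta$ is at least $1/2$ for controls in $A$. By (14) and (15), $\theta(X_I)\ge t_1/8$ with probability $1-O(\varepsilon)$. On this event, $\sigma_I\ge t_2:=\min(t_*,t_1/(32m))$.

Let $\nu(t)$ be the first $\nu\le I$ with $\sigma_\nu\ge t$, or $I$ if there is none. Put $\bar e(t)=e_{\nu(t)}$. On the preceding event, $\sigma_{\nu(t)-1}<t\le\sigma_{\nu(t)}$ for $\sigma_0<t\le t_2$. Hence the sum in (18) bounds
$$\int_{\sigma_0}^{t_2}\big(|\sigma_{\nu(t)}-t|+|W_{\nu(t)}|\big)dt.$$
Also $\sigma_0\le C\varepsilon$. So the integrand is at most $\lambda$ outside a set of times of expected measure $O(\varepsilon/\lambda)=o(1)$.

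At any other time, write $\nu=\nu(t)$. Then $|\bar e(t)|\le\lambda$ and
$$x_{k(\nu\varepsilon)}-x^*(t)-\bar e(t)=(W_\nu-P_\nu W_\nu)+\big(x^*(\sigma_\nu)-x^*(t)\big).$$
This vector has length $O(\lambda)$ and lies within $O(\lambda^2)$ of $\Delta_1(x_{k(\nu\varepsilon)})$. Thus $x^*(t)+\bar e(t)\in\Gamma$.

*Proof of (ii).* We use the weak-type inequality of Burkholder (1966): for a real martingale $Y_0=0,Y_1,\dots,Y_K$ and any $a>0$,
$$P\Big(\sum_k(Y_k-Y_{k-1})^2>a^2\Big)\le C\,E|Y_K|/a,$$
with an absolute constant. The $\nu(t^k)$ are nondecreasing stopping times bounded by $I$. Apply the inequality to each coordinate of $\tilde M_{\nu(t^k)}$, using (19). Apply Markov's inequality to the variation of $F$. The bound in (ii) then fails with probability $O(\varepsilon/\lambda)$. ∎

### A.3 THE TARGET AVOIDS THIN SETS

Fix a level $i$, write $\ell=\ell_i$, and fix a constant $C_2$. A measurable set $S\subset X$ is *thin* if one of the following holds.

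(a) Its $n$-dimensional volume is at most $C_2\eta\,\ell^{sn}$.

(b) There are $j\in\{2,\dots,s\}$ and $R'\le R\le\ell^j$ such that the part of $S$ in any ball of radius $R$ is covered by $C_2\eta(R/R')^{n_j}$ balls of radius $R'$.

**Lemma 5** *Let $t$ be drawn independently and uniformly in $[k\ell,(k+1)\ell)\subset[0,t_*]$, with $k\ge q$. Condition on all the draws defining the target, except the values of $\omega^i$ on the $q$ preceding intervals. Then $P(x^*(t)\in S)=o(1)$, uniformly in $k$, in the conditioning and in the thin set $S$.*

#### A.3.1 Proof for the example

Here $x^*(t)=(t,\int_0^t\alpha_1g)$. The $q=2^{D+2}$ intervals contain a dyadic window of length $2^{-k_0}=2^{D+1}\ell$, with $k_0\le C\log(1/\varepsilon)$. Condition also on the draws outside this window. Then
$$x^*(t)=\big(t,\;z^0(t)+G\omega\big),$$
where $z^0$ is a fixed function with bounded Lipschitz constant, and $\omega$ is uniform in a cube $\Omega$ of side $1/J$. The columns of $G$ are the integrals of $g$ over the $2^{D+1}$ intervals of the window.

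We first bound the least singular value of $G$. Let $t_\mu$ be the midpoints of these intervals. The terms of $g$, indexed here by $k'$, fall in three groups.

- Those with $k'<k_0$ are affine on the window.
- Those with $k'\ge k_0+D$ have the same mean on all the intervals.
- Each of the $D$ others has mean $k'^{-2}2^{-k'}\Lambda(2^{k'}t_\mu)$ on interval $\mu$. Their directions are $e_1,\dots,e_D$, in some order.

The vectors $(1)_\mu$, $(\mu)_\mu$ and $(\Lambda(2^{k'}t_\mu))_\mu$, for $k_0\le k'<k_0+D$, depend neither on $k_0$ nor on the window. They are linearly independent. Indeed, reflection of the window eliminates $(\mu)_\mu$ from any relation. A cyclic shift by half the period of the lowest frequency in the relation then changes that term and no other.

It follows that a unit vector $\varphi=(\varphi_0,\dots,\varphi_D)$ satisfies
$$|G^T\varphi|\ge\frac{\ell^2}{Ck_0^2}\max_{l\ge1}|\varphi_l|.$$
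If this maximum is below a small constant, every entry of $G^T\varphi$ has modulus at least $\ell/2$, because of the term $e_0$. So $G$ has a right inverse of norm at most $Ck_0^2/\ell^2$.

For a thin set of either type, there is $R\le\ell^2$ such that $S$ has volume at most $C\eta R^n$ in each ball of radius $R$. Put $R_*=R/(Ck_0^2)$, with $C$ large, and let $\Omega'$ be the cube concentric with $\Omega$ of twice its side. For $|\zeta|\le R_*$, a translation given by the right inverse shows that
$$\int_\Omega1_S\big(t,z^0(t)+G\omega\big)d\omega\le\int_{\Omega'}1_S\big(t,z^0(t)+G\omega+\zeta\big)d\omega.$$
Average over $\zeta$, and over $t$ in an interval of length $R$. For fixed $\omega$, the point on the right is uniform in a set of volume of order $RR_*^{n-1}$ and diameter $O(R)$. Hence
$$P(x^*(t)\in S)\le C\eta\,k_0^{2(n-1)}=o(1).\qquad∎$$

#### A.3.2 Proof for the smooth case

On $B_0$, the fields of $A$ span $\Delta_1$, so they generate the same flag as all the fields. Taking $B_0$ small, we use one frame made of their brackets.

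Condition on $t$ as well, and put $c=x^*((k-q)\ell)$. Then $D_\ell^{-1}z_c(x^*(t))=\Phi(\omega)$, where $\omega$ is uniform in $[0,1/J]^{mq}$. The map $\Phi$ gives the endpoint at time $q+1$ of the rescaled system of (P2), started at 0, with control $\bar\alpha+\omega$. Here $\omega$ is constant on each of the first $q$ unit intervals and zero on the last one. The control $\bar\alpha$ is fixed, bounded, and zero after the rescaled time $t$.

Suppose that the probabilities stay above some $p_0>0$ along a sequence $\varepsilon\to0$. Extract a subsequence along which $c$ converges and $\bar\alpha$ converges weakly-\*. Solutions of control-affine systems are continuous under weak-\* convergence of bounded controls. Applying this to the system and its variational equation, and using (P2), we see that $\Phi$ converges in $\mathcal C^1$ to the corresponding endpoint map $\Phi_\infty$ of the limit fields $\hat f_u$.

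We claim that $\Phi_\infty$ has rank $n$ almost everywhere. Let $\Phi_0$ be the same map with $\bar\alpha=0$, defined on all of $\mathbb R^{mq}$. For bracket-generating fields, some composition of $n$ of their flows has rank $n$ as a function of the $n$ times (Krener (1974)). Since $q\ge n$, some $n\times n$ minor of $D\Phi_0$ is a nonzero polynomial.

By the homogeneity in (P2), the $l$-th coordinate of the endpoint is a sum of iterated integrals of order $w_l$ of the control. So the $l$-th coordinate of $\Phi_\infty$ is a polynomial in $\omega$ of degree at most $w_l$, whose part of degree $w_l$ is the $l$-th coordinate of $\Phi_0$. The same minor of $D\Phi_\infty$ therefore has a nonzero part of highest degree. This proves the claim.

Up to probability $p_0/2$, the domain of $\omega$ is thus covered by finitely many small cubes with the following property. On each cube, for all late terms of the sequence, $\Phi$ is injective in $n$ chosen variables, with Jacobian bounded below. By a change of variables, there are a constant $C'$ and a fixed box $\mathcal B$ containing the images such that
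$$P(x^*(t)\in S)\le p_0/2+C'\operatorname{vol}\big(\mathcal B\cap D_\ell^{-1}z_c(S)\big).$$

It remains to show that this volume is $O(\eta)$. For type (a), this follows from $\sum_lw_l\le sn$. For type (b), fix the last $n-n_j$ coordinates of $z_c$. The first $n_j$ sides of $D_\ell\mathcal B$ are at least of order $\ell^j\ge R$, so we can tile the slice by cubes of side $R$. In each of them, $S$ has $n_j$-dimensional measure at most $C\eta R^{n_j}$. Fubini's theorem gives the bound. Since $\eta\to0$, we have a contradiction. ∎

### A.4 COUNTING THE NODES

#### A.4.1 Rich cubes

For $0\le i\le J-1$, partition $\mathbb R^p$ into nested cubes of side $R_i=\lambda\beta^{-i}$. For $i\le J-2$ we have $R_{i+1}=\lambda\sqrt{\ell_i}$. Let $j(i)$ be the largest $j\le s$ such that $R_i\le\ell_i^j$. This inequality reads
$$(2j-1)\,i\le3J-2j.$$
In particular $j(i)\ge2$. For each $j\ge2$, it holds for $3J/(2j-1)+O(1)$ values of $i$. By (3),
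$$\sum_{i=0}^{J-2}\big(n_{j(i)}-m\big)=3J(\kappa-n)+O(1),\tag{20}$$
where $O(1)$ does not depend on $J$.

A cube of level $J-1$ is *rich* if it meets $\Gamma$. A cube of level $i\le J-2$ is *rich* if it contains at least $\eta\beta^{n_{j(i)}}$ rich cubes of level $i+1$. Let $S_i$ be the union of the rich cubes of level $i+1$ whose parent is not rich.

These sets depend only on the scheme. Every point of $\Gamma$ belongs either to a rich cube of level 0 or to some $S_i$.

**Lemma 6** *For each $i$, the set of $t\in[0,t_2]$ such that $x^*(t)+\bar e(t)\in S_i$ has expected measure $o(1)$. The expectation is over both the target and the chain.*

*Proof:* The policy knows the whole target, so $\bar e$ is not independent of it. We overcome this by a union bound over the possible offsets.

Write $\ell=\ell_i$ and $R'=R_{i+1}$. Select the intervals $[k\ell,(k+1)\ell)\subset[0,t_2]$ with $k\ge q$ and $k$ in a given class modulo $q+1$. Their number $K$ is of order $1/\ell$. Draw independent uniform times $t^1<\dots<t^K$ in them, and round $\bar e(t^k)$ to a nearest point $g_k$ of $R'\mathbb Z^p$. Put $g_0=0$.

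By Lemma 4(ii) and the Cauchy-Schwarz inequality, with probability $1-o(1)$,
$$\frac1{R'}\sum_{k=1}^K\|g_k-g_{k-1}\|_1\le C\Big(K+\frac{\lambda\sqrt K}{R'}\Big)\le CK.$$
At most $e^{CK}$ lattice sequences satisfy this bound.

Fix one such sequence in advance. Let $S^k$ be the set of $x\in X$ such that $x+g_k$ is within $\sqrt p\,R'$ of $S_i$. A ball of radius $O(R_i)$ meets a bounded number of cubes of level $i$, and each of them contains fewer than $\eta\beta^{n_{j(i)}}$ cubes of $S_i$. So $S^k$ is thin of type (b).

Condition on all draws except the times $t^k$ and the $q$ values of $\omega^i$ preceding each selected interval. Reveal these in chronological order. By Lemma 5, each event $\{x^*(t^k)\in S^k\}$ has conditional probability at most $\pi_\varepsilon=o(1)$, given what was revealed before. For fixed $a>0$, the probability that at least $aK$ of these events occur is thus at most $2^K\pi_\varepsilon^{aK}$.

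Even after multiplication by $e^{CK}$, this tends to 0. So the proportion of indices $k$ with $x^*(t^k)+\bar e(t^k)\in S_i$ tends to 0 in probability, and hence in mean. Sum over the $q+1$ classes. The times left uncovered have measure $O(\ell)$. ∎

#### A.4.2 Proof of the lower bounds

Let $N_0$ be the number of rich cubes of level 0. Let $S$ be the set of points of $X$ within $\lambda$ of one of them. Its volume is at most $CN_0\lambda^n$.

By Lemma 4(i) and Lemma 6, the set of $t\in[0,t_2]$ with $x^*(t)\in S$ has expected measure $t_2-o(1)$. By Lemma 5 at level 0, the set $S$ cannot be thin of type (a). For small $\varepsilon$, this forces
$$N_0\ge\eta\,\lambda^{-n}\ell_0^{sn}=\eta\,\lambda^{-n}\beta^{-2sn}.$$

By the definition of rich cubes, at least $N_0\prod_{i\le J-2}\eta\beta^{n_{j(i)}}$ cubes of level $J-1$ meet $\Gamma$. On the other hand, $\Gamma$ consists of $N$ discs of dimension $m$ and radius $C_1\lambda$, thickened by $\lambda^{4/3}\le R_{J-1}$. It meets at most $CN\beta^{m(J-1)}$ such cubes.

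Comparing the two counts, and using (20) and $\beta=\lambda^{-1/(3J)}$, we get
$$N\ge C^{-1}\eta^J\,\lambda^{-\kappa+O(1/J)},$$
where the constant in $O(1/J)$ depends only on $n$ and $s$. Both $1/\eta$ and $\lambda/\varepsilon$ are bounded by powers of $\log(1/\varepsilon)$. Therefore
$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\kappa-O(1/J).$$
Letting $J\to\infty$ proves Theorem 1(c) and the lower bound of Theorem 2. ∎
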